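\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\e}{\varepsilon}
\newcommand{\PD}{({\bf P}^D)}
\DeclareMathOperator{\Ent}{Ent}
\title[Continuous and discontinuous symmetry breaking]{Continuous and discontinuous symmetry breaking\\ for weighted Sobolev-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the extremal functions of the $L^p$--$L^q$ Sobolev inequality in the ball, with weight $|x|^\alpha$ on the gradient and $|x|^\gamma$ on the function. For large $\gamma$ we show that radial symmetry is lost at a single exponent $q^*$, and we find the sharp asymptotics of $q^*-p$, which is of order $\gamma^{1-p}$ if $p\le2$ and $\gamma^{-2}$ if $p>2$. If $p>2$, symmetry is lost exactly when the radial solution becomes unstable. If $p<2$, the extremal jumps to a nonradial function while the radial solution is still stable. If $p=2$, the jump occurs if and only if $\alpha\le\alpha_N$, for an explicit number $\alpha_N$.

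\medskip
\noindent{\sl Key words: Rayleigh quotient, breaking of symmetry, $p$-Laplacian, H\'enon equation, logarithmic Sobolev inequality}

\noindent{\sl 2020 Mathematics Subject Classification: 35B06, 35J92, 46E35}
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the way in which the minimizers of a Rayleigh quotient with two power weights lose their radial symmetry.

Let $B$ be the unit ball of $\R^N$, $N\ge2$, and let $\alpha>-N$ and $1<p<q<p^*$, where $p^*=Np/(N-p)$ if $p<N$ and $p^*=\infty$ otherwise. We consider
\[
\PD\qquad \lambda^D:=\inf_{u\in X\setminus\{0\}}R(u),\qquad
R(u):=\frac{\int_B|\nabla u|^p|x|^\alpha\,dx}{\big(\int_B|u|^q|x|^\gamma\,dx\big)^{p/q}},
\]
where $X$ consists of the functions in $W^{1,p}_{loc}(\overline B\setminus\{0\})$ which vanish on $\partial B$ and make the numerator finite. We write $\lambda^{rad}$ for the infimum among radial functions. A positive radial function attaining it will be called a \emph{radial solution}.

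The case $p=2$, $\alpha=0$ is the H\'enon problem. Smets, Su and Willem \cite{SSW} proved that its minimizers are nonradial if $q$ is fixed and $\gamma$ is large, and radial if $\gamma$ is fixed and $q$ is close to $2$. See \cite{BW} for their asymptotic profile, \cite{AG,Du} for bifurcation from the radial solution and its instability, and \cite{Na,KN} for more general quotients. For general $p$, $0\le\alpha<N(p-1)$ and subcritical $q$, Brock, Chiacchio, Croce and Mercaldo \cite[Theorem 1.1]{BCCM} showed that $\lambda^D<\lambda^{rad}$ as soon as $\gamma$ exceeds some number $\gamma^*$.

The proof in \cite{BCCM} compares the growth rates of the two infima, and tells neither where nor how symmetry is lost. Two mechanisms are known from other problems. In the $L^2$ Caffarelli--Kohn--Nirenberg inequalities, radial functions are optimal exactly as long as they are linearly stable \cite{DEL}. In certain interpolation inequalities they cease to be optimal earlier \cite{DETT}. We ask which mechanism operates in $\PD$, and whether this depends on $p$ and $\alpha$, which leave no trace in the conclusion of \cite{BCCM}. We answer this for all $N$, $p$, $\alpha$ and all sufficiently large $\gamma$.

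Two limit problems enter the answer. The first one is
\[
\ell_0:=\min\Big\{\int_0^\infty|U'|^p\,dt:\ U(0)=0,\ \int_0^\infty|U|^pe^{-t}\,dt=1\Big\}.
\]
It has a unique positive minimizer $U_0$, which increases to a finite limit $L$. The second one is a logarithmic trace inequality. Let $d\theta$ be the uniform probability measure on $\Sp=\partial B$, and $\Ent(F)=\int F\log(F/\int F)\,d\theta$. Let $\cD$ be the set of Lipschitz functions on $\overline B$ which are constant near the origin. For $p\le2$ we put
\begin{equation}\label{kappa}
\kappa:=\inf_{v\in\cD}\frac{p\,\cI(v)}{\Ent(|v|^p)}>0,\qquad \cI(v):=\frac1{|\Sp|}\int_B|\nabla v|^p|x|^\alpha\,dx .
\end{equation}
Finally, let
\[
(b,\Lambda):=\begin{cases}\big(p-1,\ \kappa L^p\big)&\text{if }p\le2,\\[1mm]
\big(2,\ (N-1)\int_0^\infty U_0^2\,(U_0')^{p-2}\,dt\big)&\text{if }p>2.\end{cases}
\]
We fix any $\bar q\in(p,p^*)$ and always assume $p<q\le\bar q$.

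\begin{theorem}\label{T1}
For every sufficiently large $\gamma$ there is $q^*=q^*(\gamma)\in(p,\bar q)$ with the following properties. If $q<q^*$, the minimizer of $\PD$ is radial and unique up to a factor. If $q=q^*$, there is a radial minimizer. If $q>q^*$, no minimizer is radial. Moreover,
\[
\lim_{\gamma\to\infty}\gamma^{b}\,\big(q^*(\gamma)-p\big)=\Lambda/\ell_0 .
\]
\end{theorem}

In particular, the least admissible $\gamma^*$ in the theorem of \cite{BCCM} is asymptotic to $(\Lambda/(\ell_0(q-p)))^{1/b}$ as $q\downarrow p$. The exponent $b$ is discontinuous at $p=2$ for the following reason. The radial solution varies only in a boundary layer of width about $1/\gamma$. The cost of an angular modulation is paid inside this layer if $p>2$, and in the rest of the ball if $p\le2$.

For $p=2$ let $\sigma_i$, $i\ge1$, be the positive root of $\sigma(\sigma+N+\alpha-2)=i(i+N-2)$. These are the nonzero Steklov eigenvalues of $B$ with the weight $|x|^\alpha$. We set
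\[
\alpha_N:=2-N+\frac{N^2-4N-1}{\sqrt{2(N^2-1)}} .
\]
One has $\alpha_2<-2$, $\alpha_3=-2$, and $-N<\alpha_N<0$ for all $N\ge3$.

\begin{theorem}\label{T2}
Let $p=2$. Then $\kappa=\sigma_1$ if $\alpha\ge\alpha_N$, and $\kappa<\sigma_1$ if $\alpha<\alpha_N$.
\end{theorem}

This will be deduced from an inequality of Beckner \cite{Be}. The other constants are explicit for $p=2$. If $j$ is the first positive zero of the Bessel function $J_0$, then
\begin{equation}\label{bessel}
U_0(t)=\frac{J_0(je^{-t/2})}{J_1(j)},\qquad \ell_0=\frac{j^2}4,\qquad \frac{L^2}{\ell_0}=\frac{4}{j^2J_1(j)^2}=2.56\ldots
\end{equation}

We call a radial solution $U$ \emph{stable} if $\frac{d^2}{d\tau^2}R((1+\tau h)U)\big|_{\tau=0}\ge0$ for all $h\in\cD$. In the next two statements minimizers are taken positive and normalized, and limits are taken in $X$ with $\gamma$ fixed.

\begin{theorem}\label{T3}
Let $p>2$, or $p=2$ and $\alpha>\alpha_N$, and let $\gamma$ be sufficiently large. Then a radial solution is stable if and only if $q\le q^*$. For $q=q^*$ it is the only minimizer, and the nonradial minimizers converge to it as $q\downarrow q^*$.
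\end{theorem}

The proof uses an expansion to fourth order, in the spirit of Frank \cite{Fr}. For $p>2$ the energy cannot be expanded uniformly, since $\nabla U$ is very small outside the layer. We replace the expansion by a duality inequality. In all remaining cases the conclusion fails.

\begin{theorem}\label{T4}
Let $1<p<2$, or $p=2$ and $\alpha\le\alpha_N$, and let $\gamma$ be sufficiently large. Then every limit point of the minimizers as $q\downarrow q^*$ is nonradial, so that radial and nonradial minimizers coexist for $q=q^*$. The radial solution is stable for $q$ in a neighbourhood of $q^*$. If $p<2$, it is stable for all $q\le p+\delta_1$, where $\delta_1>0$ does not depend on $\gamma$.
\end{theorem}

Thus, for $p<2$ and fixed $q\le p+\delta_1$, the second variation does not detect the symmetry breaking of \cite{BCCM}, however large $\gamma$ is.

The paper is organized as follows. Section 2 treats the radial solution and contains entropy estimates and embeddings which are uniform in $\gamma$. Theorems \ref{T1}--\ref{T4} are proved in Sections 3--6, in this order.

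\section{Preliminaries}

The positive constants $c,C$, and those implied by $\asymp$, depend only on $N,p,\alpha,\bar q$. We put
\[
\e=\frac1{N+\gamma},\qquad \delta=q-p,\qquad s=\frac{2q}p,\qquad m=N+\alpha-p,
\]
and assume that $\e$ is small. We write $x=e^{-\xi}\theta$ and $\xi=\e t$ (compare \cite{KW}), and set
\[
w=e^{-m\e t},\qquad D=(\partial_t,\e\nabla_\theta)=\e\nabla_{\xi,\theta},\qquad E(u)=\iint w|Du|^p .
\]
Double integrals are over $(0,\infty)\times\Sp$, with respect to $dt\,d\theta$ unless otherwise indicated. Up to a factor independent of $u$, the quotient $R(u)$ equals $E(u)/(\iint|u|^qe^{-t})^{p/q}$. Also, $\cI(v)=\iint e^{-m\xi}|\nabla_{\xi,\theta}v|^p\,d\xi\,d\theta$.

Any $v$ with $\cI(v)<\infty$ can be approximated by elements of $\cD$. One freezes its spherical mean for large $\xi$, cuts off the remainder using the Poincar\'e inequality on $\Sp$, and mollifies. Hence all such $v$ may be admitted in \eqref{kappa}, and $C_0^\infty(B)$ is dense in $X$.

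\subsection{Minimizers and radial solutions}
H\"older's inequality gives
\begin{equation}\label{slice}
\|u(t,\cdot)\|_{L^p(\Sp)}^p\le t^{p-1}e^{|m|\e t}E(u),\qquad u\in X.
\end{equation}
By this and the Sobolev inequality on the sets $\{i<\xi<i+1\}$, the space $X$ is compactly embedded in $L^{\bar q}(B,|x|^\gamma)$ for large $\gamma$. Therefore $\lambda^D$ and $\lambda^{rad}$ are attained and continuous in $q$. Minimizers are of class $C^1$ and have no zeros in $B\setminus\{0\}$, by \cite{Se,To}. We always normalize minimizers and radial solutions by $u>0$ and $\iint u^qe^{-t}=1$. If $q_n\to q$, the corresponding minimizers have a subsequence which converges in $X$ to a minimizer.

Let $U=U(t)$ be a radial solution and $\ell=E(U)$. This also makes sense for $\e=0$ or $\delta=0$.

\begin{lemma}\label{rad}
With $a=(1-m\e)/(p-1)$ one has
\begin{equation}\label{Ub}
\ell\asymp1,\qquad U\asymp\min\{t,1\},\qquad U'\asymp e^{-at}.
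\end{equation}
If $U_1,U_2$ belong to the same $\e$ and to exponents $q_1,q_2$ close to $p$, then
\begin{equation}\label{lip}
|\log(U_1/U_2)|+|\log(U_1'/U_2')|+|\log(\ell_1/\ell_2)|\le C|q_1-q_2| .
\end{equation}
In particular, $U$ is unique for small $\delta$. As $(\e,\delta)\to0$, we have $\ell\to\ell_0$ and $(U,U')\to(U_0,U_0')$ uniformly.
\end{lemma}

\begin{proof}
A fixed test function and \eqref{slice} give $\ell\asymp1$. The Euler equation is
\begin{equation}\label{ode}
U'=e^{-at}(\ell H)^{1/(p-1)},\qquad H(t)=\int_t^\infty U(t')^{q-1}e^{t-t'}\,dt' .
\end{equation}
By \eqref{slice}, $H\le Ce^{t/2}$. Hence $U\le C$, and then $H\le C$. Also $H(t)\ge H(0)\ge1/\sup U$. This proves \eqref{Ub}.

For \eqref{lip} we use Birkhoff's contraction argument. Let $d=|q_1-q_2|$ and $y=U_1/U_2$, and let $\Omega\le C$ be the oscillation of $\log y$. By \eqref{ode},
\[
(U_1'/U_2')^{p-1}(t)=(1+O(d))\,(\ell_1/\ell_2)\,\langle y^{q_1-1}\rangle_t ,
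\]
where $\langle\cdot\rangle_t$ is the mean for a probability measure whose density on $(1,2)$ is at least $c$ when $t\le1$. In turn, $y(t)$ is the mean of $U_1'/U_2'$ for the measure $U_2'\,dt'/U_2(t)$ on $(0,t)$, which gives mass at least $c$ to $(0,1)$. On half of $(1,2)$, the function $\log y$ stays on one side of the midpoint of its range. This improves one of the two trivial bounds for the iterated mean by a factor $1\pm c\Omega$. Therefore
\[
\Omega\le\Big(\frac{q_1-1}{p-1}-c\Big)\Omega+Cd ,
\]
and $\Omega\le Cd$ if $q_1$ is close to $p$. The normalization gives $|\log y|\le Cd$, and the two mean value formulas give the rest of \eqref{lip}. Only \eqref{Ub}, \eqref{ode} and the normalization were used, so the last assertion follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{A ground state representation}
From now on $\|\cdot\|_r$ and the mean value $\bar g$ refer to the probability measure $d\nu=U^qe^{-t}\,dt\,d\theta$. For vectors $y,z$ let $\Phi(y,z)=|y+z|^p-|y|^p-p|y|^{p-2}y\cdot z$. It is well known (see e.g. \cite{PTT}) that
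\begin{equation}\label{Phi}
\Phi(y,z)\asymp|z|^2(|y|+|z|)^{p-2}\asymp z\cdot\nabla_z\Phi(y,z).
\end{equation}
For $0\le u\in X$ we write $u=Uv$ and $g=v^{p/2}$, and define
\[
\cF(v)=\frac p2\,\e^{-b}\iint w\,\Phi(vDU,UDv),\qquad \cJ(g)=\frac{\|g\|_s^2-\|g\|_2^2}{s-2},\qquad \Theta=\ell\,\delta\,\e^{-b}.
\]
Multiply the equation $-(w(U')^{p-1})'=\ell U^{q-1}e^{-t}$ by $Uv^p$ and integrate by parts. Hardy's inequality and \eqref{slice} show that $\iint w(vU')^p\le CE(u)$, and the boundary terms vanish for a.e. $\theta$. We obtain Picone's identity in the form
\begin{equation}\label{picone}
E(u)-\ell\Big(\iint u^qe^{-t}\Big)^{p/q}=\frac2p\,\e^b\big[\cF(v)-\Theta\cJ(g)\big].
\end{equation}
Taking $v=1+\tau h$, we see that $U$ is stable if and only if, for all $h\in\cD$,
\begin{equation}\label{stab}
\cQ(h):=\e^{-b}\iint wU^2(U')^{p-2}\big((p-1)h_t^2+\e^2|\nabla_\theta h|^2\big)\ge\Theta\|h-\bar h\|_2^2 .
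\end{equation}
By a cut-off at large $t$, \eqref{stab} extends to $h=\psi(t)\theta_1$ whenever $\psi$ is locally Lipschitz on $[0,\infty)$ and $\cQ(h)<\infty$.

\subsection{Entropy estimates}
In the next lemma $\nu$ may be any probability measure, $\Ent$ is taken with respect to it, and $g\ge0$.

\begin{lemma}\label{ent}
The function $s\mapsto s\cJ(g)$ is nondecreasing and tends to $\Ent(g^2)$ as $s\downarrow2$. For fixed $r\in(2,3]$ the following holds uniformly in $\nu$ and in $2<s\le1+r/2$.

{\rm(i)} $\cJ(g)\le C\|g-\bar g\|_r^2$. If $\|g\|_s=1$, then $\cJ(g)\le C\log\|g\|_r$.

{\rm(ii)} If $\bar h=0$ and $\|h\|_r\to0$, then $\cJ(1+h)=\|h\|_2^2+o(\|h\|_r^2)$.

{\rm(iii)} Let $|\varphi|\le C$, $\|\varphi\|_2=1$ and $\int\varphi=\int\varphi^3=\int\rho=\int\varphi\rho=0$. As $|\tau|+\|\rho\|_r\to0$,
\begin{align*}
\cJ(1+\tau\varphi+\rho)={}&\tau^2+\|\rho\|_2^2+(s-1)\tau^2\int\varphi^2\rho\\
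&-\frac{s-1}{12}\Big[(3-s)\int\varphi^4+3(s-1)\Big]\tau^4+o(\tau^4+\|\rho\|_r^2).
\end{align*}
\end{lemma}

\begin{proof}
The monotonicity holds because $\|g\|_s^2$ is a convex function of $1/s$. Together with the inequality $\|g\|_r^2\le\bar g^2+(r-1)\|g-\bar g\|_r^2$ of \cite[\S6.2]{BGL}, it gives the first part of (i). The second part follows from $1-\|g\|_2^2\le-2\log\|g\|_2$ and H\"older's inequality.

Define $F$ on $[-1,\infty)$ by $F(0)=F'(0)=0$ and $F''(y)=2(s-1)\frac{(1+y)^{s-2}-1}{s-2}$. If $\bar h=0$, then $\int(1+h)^s=1+\frac s2z$, where $z=(s-1)\|h\|_2^2+(s-2)\int F(h)$. Hence
\[
\cJ(1+h)=\|h\|_2^2+\int F(h)-\tfrac14z^2+O(z^3).
\]
Since $|F(y)|\le C|y|^r$, we get (ii). For (iii) we use that, for $|x|\le1/4$,
\begin{gather*}
F(x)=\tfrac{s-1}3x^3+\tfrac{(s-1)(s-3)}{12}x^4+O(|x|^5),\qquad F'(x)=(s-1)x^2+O(|x|^3),\\
|F(x+y)-F(x)-F'(x)y|\le C(|x|y^2+|y|^r).\qedhere
\end{gather*}
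\end{proof}

Let $f_i$ denote the projection of $f\in L^2(\Sp)$ on the spherical harmonics of degree $i$. Beckner's inequality \cite{Be} (see also \cite[\S1.2]{FKT}) states that
\begin{equation}\label{beck}
\frac12\Ent(f^2)\le\sum_{i\ge1}\beta_i\|f_i\|_2^2,\qquad \beta_i=\sum_{l=0}^{i-1}\frac{N-1}{N-1+2l}.
\end{equation}

We record two facts about $\kappa$. If $p\le2$, $v\ge0$ and $r$ is close to $2$, Lemma \ref{ent}(i) and the trace theorem give $\Ent(v^p)\le C\inf_{k\ge0}\|v-k\|^p_{L^{rp/2}(\Sp)}\le C\cI(v)$. So $\kappa>0$. If $p=2$, the identity
\[
e^{-m\xi}\big(y'^2+i(i+N-2)y^2\big)=e^{-m\xi}(y'+\sigma_iy)^2-\sigma_i(e^{-m\xi}y^2)'
\]
shows that
\begin{equation}\label{stek}
\min\{\cI(v):\ v|_\Sp=f\}=\sum_{i\ge1}\sigma_i\|f_i\|_2^2 ,
\end{equation}
with minimizer $f_0+\sum_{i\ge1}|x|^{\sigma_i}f_i$. The choice $f=1+\tau\theta_1$, $\tau\to0$, gives $\kappa\le\sigma_1$.

\subsection{Uniform embedding results}
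We introduce the quadratic form
\[
\cE(g)=\e^{-b}\iint\omega|Dg|^2,\qquad
\omega=\begin{cases}wU^2(U')^{p-2}&\text{if }p\ge2,\\ wU^2(1+\min\{t,1/\e\})^{2-p}&\text{if }p\le2.\end{cases}
\]
For $p\le2$ it can be written as
\begin{equation}\label{Exi}
\cE(g)=\iint e^{-m\xi}U^2(\e+\min\{\xi,1\})^{2-p}|\nabla_{\xi,\theta}g|^2\,d\xi\,d\theta .
\end{equation}
Let $\vartheta=1/4$ if $p\le2$, and fix $\vartheta\in(\frac{p-2}{p-1},1)$ if $p>2$. Then $\omega\ge c\min\{t,1\}^2e^{-\vartheta t}$, so that
\begin{equation}\label{osc}
\|g(t,\cdot)-g(1,\cdot)\|^2_{L^2(\Sp)}\le C\e^b(t^{-1}+e^{\vartheta t})\,\cE(g).
\end{equation}
We put $\Lambda_i=L^2\sigma_i$ if $p=2$, and $\Lambda_i=\Lambda\, i(i+N-2)/(N-1)$ if $p>2$. In both cases $\Lambda\le\Lambda_1$.

\begin{lemma}\label{emb}
There is $r\in(2,3]$ such that $\|g-\bar g\|_r^2\le C\cE(g)$ for all $g$. If $(\e_n,\delta_n)\to0$ and $\cE(g_n)+|\bar g_n|\le C$, then there is $f\in L^r(\Sp)$ such that, along a subsequence:

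{\rm(i)} $\|g_n-f\|_r\to0$, and $\cJ(g_n)\to\frac12\Ent(f^2)$ if $g_n\ge0$;

{\rm(ii)} if $p\le2$, then $g_n\rightharpoonup g_\infty$ in $W^{1,2}_{loc}(B\setminus\{0\})$, and $g_\infty(\xi,\cdot)\to f$ in $L^2(\Sp)$ as $\xi\to0$;

{\rm(iii)} if $p\ge2$, then $\liminf\cE(g_n)\ge\sum_{i\ge1}\Lambda_i\|f_i\|_2^2$.
\end{lemma}

\begin{proof}
Let $G$ be the restriction of $g$ to $\{t=1\}$. We may assume $\bar G=0$ and $\cE(g)=1$. If $p>2$, then $G$ is bounded in $H^{1/2}(\Sp)$ by the trace theorem. If $p\le2$, scaling gives
\[
\lambda^{(p-1)/2}y(0)^2\le C\int_0^{1/2}\xi^{2-p}(y'^2+\lambda y^2)\,d\xi\qquad\text{for }\lambda\ge1.
\]
We apply this to the spherical harmonic coefficients of $g$, translated by $\e$ in $\xi$. By \eqref{Exi}, $G$ is bounded in $H^{(p-1)/2}(\Sp)$. In both cases $G$ lies in a fixed compact subset of $L^{r_1}(\Sp)$ if $r_1>2$ is close to $2$.

Next consider $\hat g=\e^{1-b/2}g$, and use \eqref{osc}. On $(i,i+1)\times\Sp$, $i\ge1$, its $W^{1,2}$ norm is at most $Ce^{\vartheta i/2}$. On $(2^{-i},2^{1-i})\times\Sp$, stretched to unit length, its $L^2$ and $W^{1,2}$ norms are at most $C2^{i/2}$ and $C2^{3i/2}$. The densities of $\nu$ on these unit cylinders are at most $Ce^{-i}$ and $C4^{-i}$, respectively. Summing the Gagliardo--Nirenberg inequalities, we get $\|\hat g\|_{r_1}\le C$ for $r_1$ close to $2$.

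Thus $\|g-G\|_{r_1}^2\le C\e^{b-2}$, while $\|g-G\|_2^2\le C\e^b$ by \eqref{osc}. By interpolation, $\|g-G\|_r^2\le C\e^{b/2}$ for some $r\in(2,r_1)$. This proves the inequality and the convergence in $L^r$. The convergence of $\cJ$ follows from the monotonicity in Lemma \ref{ent}.

Assertion (ii) follows from \eqref{Exi}, which also gives $\|g(\xi,\cdot)-G\|^2_{L^2(\Sp)}\le C\xi^{p-1}$ for $\e<\xi<1$. Assertion (iii) is weak lower semicontinuity. For $p>2$ we use it in the variables $(t,\theta)$, in which $g_n\to f$ locally. For $p=2$ we use it in the variables $(\xi,\theta)$, together with \eqref{stek}.
\end{proof}

\section{The symmetry threshold for problem $\PD$}

The proof of Theorem \ref{T1} requires four lemmas. Note that $\delta\le C\e^b$ whenever $\Theta$ is bounded.

\begin{lemma}\label{apriori}
If $\Theta\le3\Lambda$ and $u=Uv$ is a minimizer, then
\begin{equation}\label{ap}
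c\,\cE(g)\le\cF(v)\le\Theta\cJ(g)\le C,
\end{equation}
with $c=1$ if $p\ge2$. If $p<2$ and $\e_n\to0$, any corresponding sequence $v_n$ is precompact in $C^1_{loc}(B\setminus\{0\})$.
\end{lemma}

\begin{proof}
The middle inequality follows from \eqref{picone}. If $p\ge2$, the convexity of $x\mapsto x^{p/2}$ gives $\Phi(y,z)\ge\frac p2|y|^{p-2}|z|^2$, and so $\cF(v)\ge\cE(g)$.

Let $p<2$. We have $-\operatorname{div}(|x|^\alpha|\nabla u|^{p-2}\nabla u)=E(u)\e^{-p}|x|^\gamma u^{q-1}$, with $E(u)\le\ell$. Fix $x_0$, with coordinate $t_0$, and let $d=\min\{|x_0|,1-|x_0|\}\asymp|x_0|\min\{\e t_0,1\}$. On $B_{d/2}(x_0)$ we have $t\asymp t_0$. Rescale this ball to unit size and divide the equation by $|x_0|^\alpha$. The coefficient becomes uniformly smooth and positive, and the right-hand side becomes $Vu^{p-1}$, with
\[
0\le V\le Ct_0^pe^{-ct_0}u^\delta .
\]
By \eqref{slice}, the mean of $u^p$ over the ball is at most $Ce^{Ct_0}\min\{\e t_0,1\}^{-N}$. Since $\delta\log\e\to0$, it follows that $V$ is bounded in $L^{p/\delta}$, hence in $L^{2N}$, uniformly in $x_0$ and $\e$. By Serrin's Harnack inequality \cite{Se}, $u\asymp u(x_0)$ on a smaller ball, and so $V\le C$ there. By \cite{To}, the gradient of $u/u(x_0)$ is then uniformly bounded and H\"older continuous near the centre.

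Scaling back, we get $|Du|\le Cu/\min\{t,1/\e\}$. With \eqref{Ub} this yields
\[
|vDU|+|UDv|\le\frac{Cv}{1+\min\{t,1/\e\}},
\]
and $\cF(v)\ge c\,\cE(g)$ follows from \eqref{Phi}.

For every $p$, Lemmas \ref{ent}(i) and \ref{emb} now give $c\,\cE(g)\le\Theta\cJ(g)\le C\log(1+C\cE(g)^{1/2})$. This completes \eqref{ap}. For $p<2$ it also bounds $g$ in $L^2_{loc}(B\setminus\{0\})$, and the local estimates above give the precompactness.
\end{proof}

\begin{lemma}\label{upper}
Let $\eta>0$, and let $\e$ be small depending on $\eta$. If $\Theta\ge\Lambda+\eta$, then $\lambda^D<\lambda^{rad}$. If $p\ge2$ and $\Theta\ge\Lambda_1+\eta$, then $U$ is unstable.
\end{lemma}

\begin{proof}
It suffices to consider sequences with $\e\to0$ along which either $\delta\to0$ or $\Theta\to\infty$.

For a normalized spherical harmonic $Y_i$ of degree $i\ge1$, put $h_i=Y_i$ if $p>2$ and $h_i=|x|^{\sigma_i}Y_i$ if $p=2$. Then $\|h_i\|_2\to1$ and $\cQ(h_i)$ is bounded. If $\delta\to0$, then $\cQ(h_i)\to\Lambda_i$. Using $h_1$ in \eqref{stab}, we obtain the second assertion, and the first one for $p>2$.

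Let $p\le2$, and fix a positive $v\in\cD$ which is almost optimal in \eqref{kappa}. We have
\begin{equation}\label{Fxi}
\cF(v)=\frac p2\iint e^{-m\xi}\,\Phi(v\nabla_{\xi,\theta}U,U\nabla_{\xi,\theta}v)\,d\xi\,d\theta
\end{equation}
and $\Phi(y,z)\le C|z|^p$. So $\cF(v)$ is bounded, while $\cJ(g)$ stays away from zero by Lemma \ref{ent}. If $\delta\to0$, then $\cF(v)\to\frac p2L^p\cI(v)$ by dominated convergence, and $\cJ(g)\to\frac12\Ent(v^p)$. In either case \eqref{picone} is eventually negative.
\end{proof}

\begin{lemma}\label{lower}
Let $\e_n\to0$ and $\Theta_n\le3\Lambda$, and let $U_nv_n$ be nonradial minimizers. Then $\liminf\Theta_n\ge\Lambda$. If $p<2$, then also $\liminf\|v_n-1\|_{q_n}>0$.
\end{lemma}

\begin{proof}
Pass to a subsequence such that $\Theta_n\to\Theta_\infty$ and $g_n\to f$ as in Lemma \ref{emb}. We claim that
\[
\liminf\cF(v_n)\ge\tfrac\Lambda2\Ent(f^2).
\]
For $p>2$ this follows from Lemma \ref{emb}(iii) and \eqref{beck}, since $\beta_i\le i\le\Lambda_i/\Lambda$. For $p=2$ it follows from Lemma \ref{emb}(iii), \eqref{stek} and \eqref{kappa}. For $p<2$ we have $v_n\to v_\infty$ in $C^1_{loc}$, and $v_\infty$ has trace $f^{2/p}$, so we can apply Fatou's lemma in \eqref{Fxi} and then \eqref{kappa}. If $f$ is not constant, the claim and \eqref{ap} give $\Theta_\infty\ge\Lambda$.

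Suppose that $f$ is constant, that is, $f\equiv1$. Then $0<\cF(v_n)\to0$. Apply Lemma \ref{emb} to $h_n=(g_n-\bar g_n)/\cF(v_n)^{1/2}$, and call the limit $\tilde f$. It has mean value zero. By \eqref{ap} and Lemma \ref{ent}(ii),
\[
1\le\Theta_\infty\|\tilde f\|_2^2 .
\]
If $p\ge2$, then $\cE(h_n)\le1$. Hence $\Lambda_1\|\tilde f\|_2^2\le1$ and $\Theta_\infty\ge\Lambda_1\ge\Lambda$.

If $p<2$, then $v_\infty\equiv1$, so both arguments of $\Phi$ in \eqref{Fxi} tend to zero locally uniformly. Since $p-2<0$, \eqref{Phi} shows that $\nabla h_n\to0$ in $L^2_{loc}(B\setminus\{0\})$. By Lemma \ref{emb}(ii), $\tilde f$ is constant, hence zero, which is a contradiction. So $f$ is never constant when $p<2$, and this also proves the last assertion.
\end{proof}

\begin{lemma}\label{mono}
Let $p<q_1<q_2\le p+2\Lambda\e^b/\ell_0$. If there is a nonradial minimizer for $q_1$, then $\lambda^D<\lambda^{rad}$ for $q_2$.
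\end{lemma}

\begin{proof}
Indices refer to the two exponents, and $d=q_2-q_1$. Let $U_1v$ be the nonradial minimizer. We use $U_2v$, which belongs to $X$ by \eqref{lip} and Hardy's inequality. By \eqref{lip}, \eqref{Phi} and the homogeneity of $\Phi$,
\[
\cF_2(v)\le(1+Cd)\cF_1(v).
\]

To change the measure we adapt the Holley--Stroock argument (see \cite[\S5.1]{BGL}). Let $s=s_1$. By Young's inequality, for any probability measure,
\[
\cJ(g)=\min_{k>0}\int k^2\,\Gamma(g/k),\qquad \Gamma(y)=\frac{\frac2s(y^s-1)-(y^2-1)}{s-2},
\]
and the minimum is attained at the $L^s$ norm of $g$. Moreover,
\[
0\le\Gamma(y)\le C(y-1)^2(1+y)^{(r-2)/2},\qquad \Big|\frac{d\nu_2}{d\nu_1}-1\Big|\le Cd\,(1+|\log U_1|),
\]
and $\nu_2\le C\nu_1$. Take $k=\|g\|_{L^s(\nu_2)}$, and let all other norms and means refer to $\nu_1$. Since $\|g\|_r\le C$, we have $k\asymp1$. Also $|k-\bar g|\le C\|g-\bar g\|_r$. H\"older's inequality, Lemmas \ref{ent} and \ref{emb}, and \eqref{ap} give
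\[
\cJ_1(g)\le\int k^2\,\Gamma(g/k)\,d\nu_2+Cd\,\|g-\bar g\|_r^2\le\frac{s_2}{s_1}\cJ_2(g)+Cd\,\cF_1(v).
\]
As $\cF_1\le\Theta_1\cJ_1$, we obtain
\[
\cF_2(v)\le(1+Cd)\,\Theta_1\cJ_2(g)\le(1+Cd)\Big(1-\frac d{\delta_2}\Big)\Theta_2\cJ_2(g)<\Theta_2\cJ_2(g),
\]
because $\delta_2$ is small.
\end{proof}

\noindent{\sl Proof of Theorem \ref{T1}.}
Let $q^*$ be the infimum of the exponents $q\in(p,\bar q]$ which admit a nonradial minimizer. Lemmas \ref{upper} and \ref{lower} give $\e^{-b}(q^*-p)\to\Lambda/\ell_0$. For $q<q^*$ the minimizer is radial, and it is unique by Lemma \ref{rad}. By continuity, $\lambda^D=\lambda^{rad}$ for $q=q^*$. For $q>q^*$ we have $\lambda^D<\lambda^{rad}$, by Lemma \ref{mono} if $\delta\le2\Lambda\e^b/\ell_0$ and by Lemma \ref{upper} otherwise. $\hfill\Box$

\section{The logarithmic trace inequality for $p=2$}

We first compare the Steklov eigenvalues with the numbers in \eqref{beck}. Note that $\beta_1=1$ and $\beta_2=2N/(N+1)$.

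\begin{lemma}\label{comp}
The number $\sigma_2-\beta_2\sigma_1$ has the sign of $\alpha-\alpha_N$. If $\alpha\ge\alpha_N$, then $\sigma_i>\beta_i\sigma_1$ for all $i\ge3$.
\end{lemma}

\begin{proof}
Let $n=N-1$. The root $\sigma_1$ is strictly decreasing in $\alpha$, and $\sigma_1^2=2(n+2)/n$ exactly for $\alpha=\alpha_N$. Since $\sigma_1(\sigma_1+m)=n$, the number $\sigma_i-\beta_i\sigma_1$ has the sign of
\[
d_i=i(i+n-1)-n\beta_i-\sigma_1^2\beta_i(\beta_i-1),
\]
which is strictly increasing in $\alpha$ for $i\ge2$. For $\alpha=\alpha_N$ we have $d_1=d_2=0$ and
\[
d_{i+1}-d_i=\frac{4i(n+i)-2(n+2)(\beta_i+\beta_{i+1}-1)}{n+2i}\ge\frac{4(i^2-1)}{n+2i},
\]
where we used $\beta_i\le1+(i-1)n/(n+2)$. So $d_i>0$ for $i\ge3$.
\end{proof}

In the rest of the paper $Y=\sqrt N\theta_1$. The function $Y^2-1$ is a spherical harmonic of degree two, and
\[
\int Y^4\,d\theta=\frac{3N}{N+2},\qquad K:=\int(Y^2-1)^2\,d\theta=\frac{2(N-1)}{N+2}.
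\]
Consider the quadratic form
\begin{equation}\label{form}
(x,y)\longmapsto(\varrho-1)x^2-\sqrt K\,xy+\frac{N+1}{2(N+2)}\,y^2 .
\end{equation}
It is positive definite if $\varrho>\beta_2$, and indefinite if $\varrho<\beta_2$.

\medskip
\noindent{\sl Proof of Theorem \ref{T2}.}
We know that $\kappa\le\sigma_1$. If $\alpha\ge\alpha_N$, the reverse inequality follows from \eqref{stek}, \eqref{beck} and Lemma \ref{comp}. Let $\alpha<\alpha_N$ and $f=1+\tau Y+x\tau^2(Y^2-1)/\sqrt K$. By Lemma \ref{ent}(iii) with $s\downarrow2$,
\[
\tau^{-4}\Big(\sum_{i\ge1}\frac{\sigma_i}{\sigma_1}\|f_i\|_2^2-\frac12\Ent(f^2)\Big)
\]
converges, as $\tau\to0$, to the value of \eqref{form} at $(x,1)$ with $\varrho=\sigma_2/\sigma_1<\beta_2$. This is negative for a suitable $x$. $\hfill\Box$

\section{Continuous break of symmetry}

In this section $p\ge2$ and $(\e,\delta)\to0$. For $i=1,2$ let
\[
\mu_i=\min\{\cQ(\psi(t)Y_i):\ \|\psi\|_2=1\},
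\]
where $Y_i$ is a normalized spherical harmonic of degree $i$. By \eqref{osc}, the minimum is attained at some $\psi_i\ge0$.

\begin{lemma}\label{eig}
We have $\mu_i\to\Lambda_i$, $\psi_i\le C$, and $\psi_i\to1$ uniformly on bounded intervals. Moreover,
\[
|\psi_i'|\le C\e^2\psi_i\quad\text{if }p>2,\qquad |\psi_i'|\le C\e\, e^{t/4}\quad\text{if }p=2 .
\]
If $\rho$ is orthogonal in $L^2(\nu)$ to $1,\psi_1\theta_1,\dots,\psi_1\theta_N$, then
\begin{equation}\label{gap}
\cE(\rho)\ge(\Lambda_2-o(1))\|\rho\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The limit of $\mu_i$ follows from $\cQ\ge\cE$, Lemma \ref{emb}, and the test functions $h_i$ of Lemma \ref{upper}. The Euler equation for $\psi=\psi_i$ is
\begin{equation}\label{psi}
(p-1)\,\omega\psi'(t)=\int_0^tV\psi\,dt',\qquad V=\e^2i(i+N-2)\,\omega-\e^b\mu_iU^qe^{-t}.
\end{equation}
By \eqref{osc}, $\psi(1)\to1$ and $\psi\le Ct^{-1/2}$ on $(0,1)$. So \eqref{psi} gives $|\psi'|\le C\e^b$ on $(0,1)$.

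Let $T=2\log(1/\e)$. Since $b>2\vartheta$, we have $\psi\to1$ uniformly on $(0,T]$ by \eqref{osc}, and $V>0$ on $[T,\infty)$. Now $\psi$ minimizes $\int((p-1)\omega\psi'^2+V\psi^2)\,dt$. Comparison with $\min\{\psi,\psi(t_0)\}$ on $(t_0,\infty)$, for $t_0\ge T$, shows that $\psi$ is nonincreasing on $[T,\infty)$. Hence $\psi\le C$, and \eqref{psi} gives the bound for $\psi'$ when $p=2$.

If $p>2$, the constant test function gives $\int_0^\infty V\psi\,dt=0$. Also $|V|\le C\e^2\omega$, and $\int_t^\infty\omega\psi\,dt'\le C\omega(t)\psi(t)$ for $t\ge1$. Thus $|\psi'|\le C\e^2\psi$.

Finally, \eqref{gap} follows from Lemma \ref{emb}, because any limit $f$ of normalized functions $\rho$ has $f_0=f_1=0$.
\end{proof}

Put $\varphi=\psi_1Y$. The next lemma is the key point for $p>2$.

\begin{lemma}\label{dual}
Let $v^{p/2}=g=1+\tau\varphi+\rho>0$, where $0\le\tau\le1$, $\cE(\rho)<\infty$, and $\rho$ is orthogonal to $1$ and $\varphi$. Then, uniformly in $\tau$ and $\rho$,
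\[
\cF(v)\ge\mu_1\tau^2+\cE(\rho)-o(1)\big(\tau^4+\cE(\rho)\big).
\]
\end{lemma}

\begin{proof}
We have $\cQ(g)=\mu_1\tau^2+\cQ(\rho)$. For $p=2$ this is the assertion, since then $\cF=\cQ=\cE$. Let $p>2$.

\smallskip
\noindent{\sl Step 1: a quadratic lower bound.} Put
\[
W=\frac{2U}{pU'}Dg,\qquad d\pi=w(U')^p\,dt\,d\theta,\qquad \Psi(z)=(1+z)^{p/2}-1-\frac p2z\quad(z\ge-1).
\]
With the index $1$ denoting the $t$-component, the definition of $\Phi$ gives
\begin{equation}\label{FPsi}
\cF(v)=\cE(g)+\frac p2\,\e^{-2}\int g^2\,\Psi\Big(\frac{2gW_1+|W|^2}{g^2}\Big)\,d\pi .
\end{equation}
Let $c_p=\Psi''(0)=p(p-2)/4$. Near zero, the Legendre transform of the convex function $\Psi$ is $\Psi^*(\zeta)=\zeta^2/(2c_p)+c'\zeta^3+O(\zeta^4)$. For any $\zeta$, the integrand in \eqref{FPsi} is at least
\begin{equation}\label{leg}
\zeta|W|^2+2\zeta gW_1-g^2\Psi^*(\zeta).
\end{equation}

\noindent{\sl Step 2: the choice of $\zeta$.} Write $W=A+Z$, where $A$ comes from $\tau\varphi$ and $Z$ from $\rho$. Let $k(t)=\e^2\tau\psi_1U/U'$. Then $A_1$ is odd and $|A|^2$ is even in $\theta$. By Lemma \ref{eig} and the form of the angular part of $A$,
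\begin{equation}\label{Ab}
|A_1|\le Ck,\qquad \int_\Sp|A|^2\,d\theta\ge c\,\e^{-2}k^2 .
\end{equation}
Fix a small $\eta>0$, put $\hat k=\min\{k,\eta^2\}$, and choose
\[
\zeta=\zeta_1+\zeta_2,\qquad \zeta_1=2c_pA_1\mathbf 1_{\{k\le\eta^2\}},\qquad \zeta_2=\eta^{-2}\hat k^2 .
\]
Then $|\zeta|\le C\hat k\le C\eta^2$ and $|\zeta-2c_pA_1|\le C_\eta k\hat k$. We write $\succeq$ for an inequality which holds up to terms that are odd in $\theta$ and terms bounded by
\[
C\eta|Z|^2+C_\eta k^2\big(\hat k^2+\tau^2+|\rho|+\rho^2\big).
\]

Consider the first term of \eqref{leg}. The function $\zeta_1|A|^2$ is odd, and $2|\zeta A\cdot Z|\le\eta|Z|^2+C\eta^{-1}\hat k^2|A|^2$. Hence
\[
\zeta|W|^2\succeq(\eta^{-2}-C\eta^{-1})\hat k^2|A|^2\ge\hat k^2|A|^2 .
\]
In the second term, $\zeta_2A_1$ and $\tau\varphi\zeta_1A_1$ are odd. Each of
\[
A_1^2\mathbf 1_{\{k>\eta^2\}},\quad(\zeta-2c_pA_1)Z_1,\quad\tau\varphi\zeta_2A_1,\quad\rho\zeta A_1,\quad(g-1)\zeta Z_1
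\]
is an admissible error. Hence $2\zeta gW_1\succeq4c_pA_1(A_1+Z_1)$. For the third term we use
\begin{gather*}
\Psi^*(\zeta)=\frac{\zeta_1^2}{2c_p}+\Big(\frac{\zeta_1\zeta_2}{c_p}+c'\zeta_1^3\Big)+O_\eta(\hat k^4),\\
g^2=1+2\tau\varphi+O(\tau^2+|\rho|+\rho^2).
\end{gather*}
The bracket is odd and $O_\eta(\hat k^3)$, and $\varphi\zeta_1^2$ is odd. Hence $-g^2\Psi^*(\zeta)\succeq-2c_pA_1^2$. Altogether, the expression \eqref{leg} is
\[
\succeq\ 2c_p(W_1^2-Z_1^2)+\hat k^2|A|^2 .
\]

\noindent{\sl Step 3: integration.} The odd terms vanish on integration over $\Sp$. For small $\e$, the term $\hat k^2|A|^2$ absorbs $C_\eta k^2\hat k^2$, by \eqref{Ab}. Further, $k^2\,d\pi\le C\e^4\tau^2\omega\,dt\,d\theta$. For $t\ge1$, the weight $\omega$ is comparable to an exponential whose rate of decay tends to $\frac{p-2}{p-1}>0$. So Hardy's inequality, \eqref{osc} and Lemma \ref{emb} give $\iint\omega\rho^2\le C\cE(\rho)$. We conclude that
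\[
\cF(v)\ge\cE(g)+(p-2)\e^{-2}\iint\omega\,(g_t^2-\rho_t^2)-C\eta\,\cE(\rho)-C_\eta\e^2\big(\tau^4+\cE(\rho)\big).
\]
The first two terms add up to $\cQ(g)-\cQ(\rho)+\cE(\rho)=\mu_1\tau^2+\cE(\rho)$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\noindent{\sl Proof of Theorem \ref{T3}.}
A radial minimizer is stable. By Theorem \ref{T1} and the compactness in Section 2.1, it therefore suffices to show that, for large $\gamma$, there is no nonradial minimizer when $U$ is stable.

Suppose that this fails along a sequence $\e\to0$, with nonradial minimizers $Uv$. By Lemma \ref{upper}, $\delta\to0$. By \eqref{stab}, $\Theta\le\mu_1$, and $\mu_1\to\Lambda_1=\Lambda$. So \eqref{ap} holds, and we may assume that $g\to f$ as in Lemma \ref{emb}. Then
\[
\sum_{i\ge1}\Lambda_i\|f_i\|_2^2\le\frac{\Lambda_1}2\Ent(f^2)\le\Lambda_1\sum_{i\ge1}\beta_i\|f_i\|_2^2 .
\]
Under our assumptions $\Lambda_i>\beta_i\Lambda_1$ for all $i\ge2$. This is clear for $p>2$, and it is Lemma \ref{comp} for $p=2$. Hence $f=f_0+f_1$, and equality holds in \eqref{beck}. Since $f\ge0$ and $\|f\|_2=1$, the Euler equation of \eqref{beck} reads $f\log f=f-f_0$. So the continuous function $f$ takes at most two values, and $f\equiv1$.

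After a rotation and multiplication by a constant, $g=1+\tau\varphi+\rho$, where $\tau\ge0$, $\rho$ is as in \eqref{gap}, and $\tau+\|\rho\|_r\to0$. Let $x=(\cE(\rho)/\Lambda_2)^{1/2}$. By Lemmas \ref{emb} and \ref{eig},
\[
\|\rho\|_r\le Cx,\qquad \|\rho\|_2\le(1+o(1))x,\qquad \int\varphi^2\rho\,d\nu\le(\sqrt K+o(1))x .
\]
Lemmas \ref{ent}(iii) and \ref{dual} now give
\[
0\ge\cF(v)-\mu_1\cJ(g)\ge\Lambda_1\Big[\Big(\frac{\Lambda_2}{\Lambda_1}-1\Big)x^2-\sqrt K\,x\tau^2+\frac{N+1}{2(N+2)}\tau^4\Big]-o(x^2+\tau^4).
\]
The bracket is the form \eqref{form} with $\varrho>\beta_2$. Hence $x=\tau=0$ eventually. This means that the minimizer is radial, a contradiction. $\hfill\Box$

\section{Discontinuous break of symmetry}

For $p=2$ and $\alpha=\alpha_N$ the form \eqref{form} degenerates, and we need one more term in the expansion of the eigenvalues.

\begin{lemma}\label{next}
Let $p=2$. There is a real number $c_*<0.8$ such that, as $(\e,\delta)\to0$,
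\[
\frac{\mu_2}{\mu_1}=\frac{\sigma_2}{\sigma_1}\big(1+c_*(\sigma_2-\sigma_1)\,\e+o(\e)\big).
\]
\end{lemma}

\begin{proof}
We test the equation for $\psi_i$ with $\zeta=e^{-\e\sigma_it}$, which satisfies $(w\zeta')'=\e^2i(i+N-2)w\zeta$. This gives
\[
\e\mu_i\int\zeta\psi_i\,d\nu=\int_0^\infty U^2(w\zeta'\psi_i)'\,dt=\e\sigma_i\int_0^\infty(U^2)'\,w\,\zeta\psi_i\,dt .
\]
Let $P=U_0^2/L^2$ and $\Pi(t)=\int_0^tU_0^2e^{-t'}dt'$. Both functions increase from $0$ to $1$. By \eqref{psi}, $\e^{-1}(\zeta\psi_i)'\to-\sigma_i(1+\Pi/P)$ pointwise. By Lemma \ref{eig}, these functions are bounded by $Ce^{t/4}$. Dominated convergence and an integration by parts yield
\begin{gather*}
\mu_i=\sigma_i\big(1+c_*\sigma_i\e+o(\e)\big)\int_0^\infty(U^2)'w\,dt,\\
c_*:=\int_0^\infty(P-\Pi)\Big(1+\frac\Pi P\Big)dt\le2\int_0^\infty(P-\Pi)\,dt .
\end{gather*}

The equation for $U_0$ gives $\ell_0(1-\Pi)=(U_0')^2+\ell_0U_0^2e^{-t}$, whence $\int_0^\infty(1-\Pi)\,dt=2$. The product formula for $J_0$ gives $0\le J_0(x)\le e^{-x^2/4}$ on $[0,j]$. So, by \eqref{bessel},
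\[
\int_0^\infty(1-P)\,dt\ge\int_0^{j^2/2}\frac{1-e^{-y}}y\,dy>\log\frac{j^2}2+0.577>1.6 ,
\]
where $0.577$ is a lower bound for Euler's constant. Hence $c_*<2(2-1.6)$.
\end{proof}

\begin{lemma}\label{strict}
Let $p=2$, $\alpha\le\alpha_N$, and let $\gamma$ be large. If $U$ is a minimizer of $\PD$, then $\Theta<\mu_1$.
\end{lemma}

\begin{proof}
Since $U$ is stable, $\delta=O(\e)$ and $\Theta\le\mu_1$. Suppose that $\Theta=\mu_1$ along a sequence $\e\to0$. Then $\cQ(g)\ge\mu_1\cJ(g)$, by \eqref{picone}, for
\[
g=1+\tau\psi_1Y+y\,\tau^2\psi_2\,(Y^2-1),\qquad y\in\R,\quad\tau\text{ small}.
\]
Lemma \ref{eig} gives $\|\psi_i-1\|_2=O(\e)$, and $\|\psi_i\|_2=1$ then gives $\int(\psi_i-1)\,d\nu=O(\e^2)$. So both $\int\psi_1^4\,d\nu$ and $\int\psi_1^2\psi_2\,d\nu$ equal $1+O(\e^2)$. We apply Lemma \ref{ent}(iii) with $s=2+\delta$, let $\tau\to0$ for fixed $\e$, and minimize the coefficient of $\tau^4$ over $y$. The result is
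\[
\frac{K}{\mu_2/\mu_1-1}\le1+\frac{1-\delta}{1+\delta}\cdot\frac N{N+2}+O(\e^2),
\]
that is,
\begin{equation}\label{nec}
\frac{N-1}{\mu_2/\mu_1-1}\le N+1-N\delta+O(\e^2).
\end{equation}

If $\alpha<\alpha_N$, the left-hand side has a limit greater than $N+1$, by Lemma \ref{comp}. This is a contradiction. If $\alpha=\alpha_N$, it equals $N+1-2Nc_*\sigma_1\e+o(\e)$, by Lemma \ref{next}. On the other hand, $\Theta=\mu_1$ means that $\delta=(L^2/\ell_0+o(1))\sigma_1\e$. So \eqref{nec} implies $L^2/\ell_0\le2c_*<1.6$, which contradicts \eqref{bessel}.
\end{proof}

\noindent{\sl Proof of Theorem \ref{T4}.}
By Section 2.1, the minimizers have limit points as $q\downarrow q^*$, and these are minimizers for $q^*$.

\smallskip
\noindent{\sl Case 1: $p<2$.} By Lemma \ref{lower}, there is $c>0$ such that, for large $\gamma$, every nonradial minimizer with $\Theta\le3\Lambda$ satisfies $\iint|u-U|^qe^{-t}\ge c$. This inequality passes to the limit $q\downarrow q^*$. Since the radial solution is unique, every limit point is nonradial.

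By \eqref{Ub}, $wU^2(U')^{p-2}\ge c\min\{t,1\}^2e^{ct}$. Let $h\in\cD$, and let $h_\infty$ be its constant value for large $t$. The Cauchy--Schwarz inequality on $(t,\infty)$ gives
\[
\|h(t,\cdot)-h_\infty\|^2_{L^2(\Sp)}\le C(1+t^{-1})\,\e^b\cQ(h).
\]
Integrating against $\nu$, we get $\Theta\|h-\bar h\|_2^2\le C\delta\,\cQ(h)$. So \eqref{stab} holds for $\delta\le\delta_1:=1/C$. For large $\gamma$ this range contains a neighbourhood of $q^*$.

\smallskip
\noindent{\sl Case 2: $p=2$ and $\alpha\le\alpha_N$.} After multiplication by $E(u)^{1/\delta}$, minimizers and radial solutions solve
\[
-\operatorname{div}(|x|^\alpha\nabla u)=\e^{-2}|x|^\gamma|u|^{q-2}u,\qquad u\in X.
\]
The linearization at the radial solution is a compact perturbation of the identity of $X$. The integration by parts leading to \eqref{picone} shows that its quadratic form, evaluated at $Uh$, is $\e(\cQ(h)-\Theta\|h\|_2^2)$.

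By \eqref{gap}, $\cQ(h)\ge\mu_1\|h\|_2^2$ whenever $\bar h=0$. For $q=q^*$ we have $0<\Theta<\mu_1$, by Lemma \ref{strict}. So the radial solution is nondegenerate and has Morse index one. Both properties persist for $q$ near $q^*$, and the second one gives \eqref{stab}. By the implicit function theorem, for these $q$ the radial solution is the only solution in a fixed neighbourhood of the one for $q^*$. Hence no sequence of nonradial minimizers converges to it as $q\downarrow q^*$. $\hfill\Box$

\end{document}
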